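# Reinforcement Learning of Contextual MDPs using Greedy Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizzadenesheli, Lazaric and Anandkumar state that a contextual Markov decision process (CMDP) can be learned with the regret of UCRL2 on its hidden states, plus a lower order term, when the mapping from contexts to hidden states is unknown. Their argument rests on tensor decomposition. We give a short elementary proof of this guarantee, with the same assumptions and the same leading constant, by replacing the clustering step. The learner records which pairs of contexts the data have told apart, colors the resulting graph greedily, and plans optimistically on the colors. The analysis uses only scalar concentration inequalities and counting.

**Keywords:** Contextual Markov decision process, regret, state aggregation, greedy coloring.

## 1 Introduction

In a CMDP the learner observes one of many contexts, while rewards and dynamics depend only on a hidden state that the context determines. A learner who is given the mapping can run UCRL2 [Jaksch et al., 2010] on the hidden states. The main theorem of [Azizzadenesheli et al., 2016a] says that a learner who is not given it can do asymptotically as well.

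Two contexts are easy to compare once the same action has been tried often at both. The difficulty is that a learner seeking reward may treat them differently, and so never collect comparable samples.

This difficulty disappears if contexts are kept *together* until the data separate them. Contexts in one cell receive the same action, so a wrong cell generates the samples that refute it. Greedy coloring, in turn, never keeps two cells apart without evidence. A partition with no wrong cell is therefore the true one.

## 2 Summary of Results

Let $X$, $Y$ and $A$ be the numbers of hidden states, contexts and actions. Let $D$ be the diameter of the hidden MDP and $\eta^*$ its optimal average reward.

**Theorem (Informal).** *In the stochastic and deterministic settings of [Azizzadenesheli et al., 2016a], Algorithms 1 and 2 respectively satisfy, with probability at least $1-\delta$,*

$$Reg_N:=N\eta^*-\sum_{t=1}^N r_t\le 20DX\sqrt{AN\log(N/\delta)}+\text{a term independent of } N \text{ and of the rewards}.$$

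Theorems 1 and 2 recover the two original bounds in their exact form, including the times by which the mapping is identified.

**Remark 1 (Scope).** The original bounds are attached to the algorithm SM-CMDP. We keep its loop of clustering, optimistic planning and doubling epochs. We change the clustering step, adjust the confidence radii, and also end an epoch when a cell is refuted. We make no claim about the tensor implementation, whose analysis does not cover all the models that the theorem allows (Remark 3). The original leaves its constants $C_1,C_2,C_3$ unspecified. We take $C_1=C_3=1$ and give a value of $C_2$ that depends only on the hidden transition tensor.

**Remark 2 (What is removed).** The proof needs no matrix concentration, rank estimation or perturbation theory for tensors. It needs no hypothesis on how optimistic policies distribute actions among contexts, and no regret analysis on intermediate partitions. Algorithm 1 is not told $X$, $N$ or any model dependent constant.

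## 3 Related Literature

The closest work is the revised version [Azizzadenesheli et al., 2016b] of the original paper. There the spectral step is only claimed to leave at most $XA$ clusters. It is completed by merging clusters whose confidence sets overlap, which requires knowing $X$.

Comparing confidence sets in this way goes back to [Ortner, 2013] and [Gentile et al., 2014], and our pairwise test is of the same kind. [Asadi et al., 2019] use such a test to recover equivalence classes once every state–action pair is well sampled. Their regret bound assumes that the classes are known.

For episodic block MDPs satisfying regularity conditions, [van Vuren et al., 2025] explore uniformly, cluster by the spectral and likelihood method of [Jedra et al., 2023], and then plan optimistically. On that class their additive term is nearly linear in $Y$, which is better than ours, but the analysis is considerably heavier. Some separation between hidden states is necessary: without it, the number of contexts enters the leading term already for bandits [Lee et al., 2023; Lu and Zhang, 2026].

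Our other ingredients also have precedents. Coloring an incompatibility graph is a known way to learn automata [Coste and Nicolas, 1997]. Keeping an abstraction until it is refuted is the idea behind counterexample-guided refinement [Clarke et al., 2000]. Charging time to poorly sampled pairs comes from [Kearns and Singh, 2002]. Lemma 2 is the UCRL2 argument of [Jaksch et al., 2010], which we write out in full. Our contribution is Lemma 1, which shows that greedy coloring finds the exact partition without any forced exploration.

## 4 Preliminaries

Each context $y\in\mathcal Y$ belongs to one hidden state $x(y)\in\mathcal X$, which emits it with probability $O(y)\ge O_{\min}>0$. At step $t$ the learner sees $y_t$ and chooses $a_t$. The reward $r_t\in[0,1]$ and the next hidden state are drawn from a law that depends only on $x_t=x(y_t)$ and $a_t$. The mean reward is $\bar r(x_t,a_t)$, and the next state has law $T(\cdot|x_t,a_t)$. That state then emits a fresh context, so contexts move according to

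$$p(y'|y,a)=O(y')\,T(x(y')|x(y),a).$$

Throughout, $Y\ge2$ and $0<\delta<1$. Passage times $\theta(\cdot\to\cdot)$ count at least one step. The two diameters are

$$D=\max_{x,x'}\min_\pi\mathbb E_\pi\theta(x\to x'),\qquad D_Y=\max_{y,y'}\min_\pi\mathbb E_\pi\theta(y\to y').$$

We have

$$1\le D\le D_Y,\qquad D_Y\ge 1/O_{\min},\qquad Y\le X/O_{\min}.\tag{1}$$

The first holds because reaching a context means reaching its hidden state, and contexts only supply a policy with extra randomness. The second holds because each step produces the rarest context with probability at most $O_{\min}$. The third follows from $\sum_yO(y)=X$.

We write $\mathrm{sp}(u)=\max u-\min u$. The confidence radius for $m$ samples on $k$ points is

$$b_k(m)=\sqrt{\frac{2k}{m}\log\frac{32Am^2}{\delta}},\qquad b_k(0):=b_k(1)>2.$$

An estimate based on no samples is an arbitrary distribution, or an arbitrary reward in $[0,1]$. A partition of $\mathcal Y$ is *exact* if its cells are the sets $\{y:x(y)=x\}$.

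## 5 Stochastic CMDP

**Assumption 1.** *Every policy induces an ergodic (in particular, irreducible) chain on the hidden states, and each matrix $T(\cdot|\cdot,a)$ is invertible.*

We use only two consequences:

$$H:=\max_{\pi,x,x'}\mathbb E_\pi\theta(x\to x')<\infty,\qquad \gamma:=\min_{a,\;x\ne x'}\|T(\cdot|x,a)-T(\cdot|x',a)\|_1>0.$$

Here $\pi$ ranges over the compact set of stationary randomized policies on $\mathcal X$, on which mean passage times are continuous. If $X=1$ we set $\gamma=2$.

Emission laws have disjoint supports. Hence $\|p(\cdot|y,a)-p(\cdot|y',a)\|_1$ is zero if $x(y)=x(y')$ and at least $\gamma$ otherwise.

### 5.1 Coloring Method

Let $N(y,a)$ count the plays of $a$ at $y$ so far, and let $\widehat p(\cdot|y,a)$ be the empirical law of the next context. The learner keeps a graph $G$ on $\mathcal Y$, initially without edges. It joins $y$ and $y'$ permanently as soon as, for some $a$,

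$$\|\widehat p(\cdot|y,a)-\widehat p(\cdot|y',a)\|_1>b_Y(N(y,a))+b_Y(N(y',a)).\tag{2}$$

*Greedy coloring* scans the contexts in order and puts each in the first cell containing none of its neighbors. It opens a new cell if there is no such cell. The resulting partition has two properties:

- **(P1)** No edge lies inside a cell.
- **(P2)** Every two cells are joined by an edge.

### 5.2 UCRL on the Colors

Suppose epoch $k$ starts at step $t_k$ with a partition $\mathcal S$ into $S$ cells. Replace each context in the past trajectory by its cell. From this trajectory compute counts $N_k(s,a)$, empirical rewards $\widehat r(s,a)$ and empirical transitions $\widehat T(\cdot|s,a)$. With $b=b_S(N_k(s,a))$, define

$$(\mathcal Bu)(s)=\max_a\Big[\min\{1,\widehat r(s,a)+b/2\}+\max_{q:\ \|q-\widehat T(\cdot|s,a)\|_1\le b}q\cdot u\Big],$$

where $q$ ranges over distributions on $\mathcal S$. Extended value iteration starts from $u=0$ and repeats $u\leftarrow\mathcal Bu$ until

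$$\mathrm{sp}(\mathcal Bu-u)\le 1/\sqrt{t_k}.\tag{3}$$

The policy $\pi_k(s)$ is an action attaining the maximum in $(\mathcal Bu)(s)$.

By [Jaksch et al., 2010, Theorem 7], this iteration stops whenever the radii are positive and the confidence sets contain a communicating MDP. That is the case for every partition, since a ball of positive radius contains a distribution of full support. This is the only result from reinforcement learning that we use without proof.

> **Algorithm 1.** Start with $\mathcal S=\{\mathcal Y\}$. In epoch $k=1,2,\dots$:
>
> 1. Compute $\pi_k$ on $\mathcal S$.
> 2. At each context, play the action that $\pi_k$ assigns to its cell. Update $G$ by (2) after every step.
> 3. End the epoch as soon as **(a)** some pair $(s,a)$ has been played $\max\{1,N_k(s,a)\}$ times in it, or **(b)** an edge lies inside a cell.
> 4. In case (b), replace $\mathcal S$ by the greedy coloring of $G$.

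Edges are never deleted, so (P1) and (P2) hold whenever an action is chosen.

### 5.3 Guarantee on Regret

We say that a run *settles at* $t_0$ if the steps belonging to epochs with the exact partition are precisely the steps $t>t_0$. Put $h=4H/O_{\min}$, and let $n$ be the least positive integer such that $b_Y(m)<\gamma/4$ for all $m\ge n$.

**Lemma 1 (Clustering Time).** *Under Assumption 1, with probability at least $1-\delta/2$, Algorithm 1 settles at some $t_0\le\tau_0:=17AYh(n+4h)$.*

**Lemma 2 (Regret after Settling).** *Suppose $D<\infty$ and fix $N\ge2$. Outside an event of probability at most $\delta/2$, a run of Algorithm 1 or 2 that settles at $t_0$ satisfies*

$$Reg_N\le t_0+20DX\sqrt{AN\log(N/\delta)}.$$

The condition defining $n$ reads $m>32Y\gamma^{-2}\log(32Am^2/\delta)$, so $n=O\big(Y\gamma^{-2}\log\frac{4AY}{\gamma\delta}\big)$. Both $\log(4A/\gamma)$ and $\log(Y/\delta)$ are at least $\log2$, so their sum is at most three times their product. Using $Y\le X/O_{\min}$, we obtain

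$$\tau_0\le\kappa\,\frac{AY\log(Y/\delta)}{O_{\min}^2},\qquad \kappa:=cH\Big(H+\frac{X}{\gamma^2}\log\frac{4A}{\gamma}\Big),\tag{4}$$

for a numerical constant $c\ge1$. The quantity $\kappa$ depends only on $T$.

**Theorem 1 (Stochastic Environment).** *Let Assumption 1 hold. Take $C_1\ge1$ and $C_2\ge\max\{\kappa,\kappa^2/Y\}$, for example $C_1=1$ and $C_2=\kappa^2$. With $\tau_M=\max_{\pi,x}\mathbb E_\pi\theta(x\to x)$, put*

$$\tau=16C_1AY\tau_M\Big(4C_2\frac{\log(Y/\delta)}{O_{\min}^2}+\log\frac{XA}{\delta}\Big).$$

*For every $N\ge\tau$, with probability at least $1-\delta$, Algorithm 1 uses the exact partition from time $\tau$ on, and*

$$Reg_N\le34DX\sqrt{A(N-\tau)\log(N/\delta)}+\min\Big\{\tau,\ 34D_YY\sqrt{A\tau\log(N/\delta)}\Big\}.$$

Both branches of the minimum follow from the single bound given by Lemmas 1 and 2. Each step before settling is charged one unit of regret.

**Remark 3 (Why the clustering step is replaced).** The sample requirement in Eq. (12) of [Azizzadenesheli et al., 2016a] grows at least as $\sigma^{-4}$, where $\sigma$ is the smallest singular value of the three view matrices over all policies. Constant policies show that $\sigma\le\gamma$, so the factor $\gamma^{-4}$ in $\kappa^2$ is already present there.

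Assumption 1 does not even make $\sigma$ positive. Let action 1 have transition rows $(\frac14,\frac14,\frac12)$, $(\frac13,\frac13,\frac13)$, $(\frac12,\frac14,\frac14)$, and let action 2 have the same rows in reverse order. Both matrices are positive and invertible. Play action 1 in states 1 and 2, and action 2 in state 3. The previous context then has the same law given state 1 as given state 2, so the first view has two equal columns. Theorem 1 covers this model.

## 6 Deterministic CMDPs

**Assumption 2.** *The hidden transitions are deterministic and $D<\infty$.*

### 6.1 Learning Method

Two contexts that have followed the same context–action pair must now share a hidden state. This is a counting version of the third view used by [Azizzadenesheli et al., 2016a]. As in their algorithm, the first phase explores uniformly until $X$ cells remain, so here $X$ is an input.

> **Algorithm 2.**
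>
> (i) Start from singleton cells and play uniformly random actions. Merge the cells of two contexts whenever both have followed the same pair $(y,a)$. Stop when $X$ cells remain.
>
> (ii) Run the epochs of Section 5.2 on this partition, ending them by rule (a) only.

### 6.2 Guarantee on Regret

Let $\tau'_{exp}=\max_x\mathbb E\,\theta(x\to x)$ under uniformly random actions.

**Lemma 3.** *Under Assumption 2, with probability at least $1-\delta/2$, Algorithm 2 settles at some $t_0\le24A^2X\tau'_{exp}\log(Y/\delta)/O_{\min}^2$.*

**Theorem 2 (Deterministic Environment).** *Let Assumption 2 hold, take $C_3\ge1$, and put*

$$\tau'=16A^2Y\tau'_{exp}\Big(4C_3\frac{\log(Y/\delta)}{O_{\min}^2}+\log\frac{XA}{\delta}\Big).$$

*For every $N\ge\tau'$, with probability at least $1-\delta$, Algorithm 2 uses the exact partition from time $\tau'$ on, and*

$$Reg_N\le34DX\sqrt{A(N-\tau')\log(N/\delta)}+\tau'.$$

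## 7 Conclusion

The regret of the hidden MDP can be attained without estimating the emission matrix. Property (P1) and the shared action ensure that a cell mixing two hidden states is refuted. Property (P2) ensures that a partition without such a cell is exact. The proof of Lemma 1 never uses optimism, so it applies to any planner that holds one action per cell fixed during each epoch.

## Supplementary

### A.1 Three Elementary Facts

**Fact 1 (Confidence).** *Each of the following events has probability at least $1-\delta/4$.*

- *$E_Y$: at all times and for all $(y,a)$, $\|\widehat p(\cdot|y,a)-p(\cdot|y,a)\|_1\le b_Y(N(y,a))$.*
- *$E_X$: for all $(x,a)$ and $m$, the first $m$ plays of $(x,a)$ estimate $T(\cdot|x,a)$ within $b_X(m)$ in $\ell_1$, and $\bar r(x,a)$ within $b_X(m)/2$.*

*Proof.* The outcomes of successive plays of a fixed pair can be drawn in advance as an i.i.d. sequence. The $\ell_1$ error of a distribution on $k$ points is twice its largest excess on a subset. As in [Weissman et al., 2003], Hoeffding's inequality therefore shows that the error exceeds $b$ with probability at most $2^ke^{-mb^2/2}$. The reward error exceeds $b/2$ with probability at most $2e^{-mb^2/2}$.

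For $b=b_k(m)$ we have $e^{-mb^2/2}\le\delta/(32^kAm^2)$. Summing over the $kA$ pairs and all $m\ge1$ gives at most $k(2^k+2)32^{-k}(\pi^2/6)\delta\le\delta/4$. For $m=0$ the bounds are trivial. ∎

**Fact 2 (Doubling).** *In the first $t$ steps, at most $2\sqrt{AYt}$ epochs end by rule (a). At most $2\sqrt{AXt}$ of them use the exact partition.*

*Proof.* If $(s,a)$ triggers rule (a), then for some $y\in s$ the count $N(y,a)$ has become positive or at least doubled during the epoch. A pair with final count $m\ge1$ does this at most $1+\log_2m\le2\sqrt m$ times. The $AY$ final counts sum to $t$, so Cauchy–Schwarz gives the first claim. For the second, count the $AX$ pairs $(x,a)$ instead. ∎

**Fact 3 (Waiting).** *Suppose that from step $t$ on, a stationary policy on contexts is followed whose hidden chain has all mean passage times at most $\bar H$. Put $\ell=\lfloor2\bar H\rfloor+2\le4\bar H$. Given the history up to $y_t$, any specified context $y$ occurs among $y_{t+1},\dots,y_{t+\ell-1}$ with probability at least $O_{\min}/2$.*

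*Proof.* By Markov's inequality, the chain passes from $x_{t+1}$ to $x(y)$ within $\lfloor2\bar H\rfloor$ steps with probability at least $1/2$. On arrival it emits $y$ with probability at least $O_{\min}$. ∎

### A.2 Clustering Rate

**Proof of Lemma 1.** Call a pair $(y,a)$ *scarce* while $N(y,a)<n$. Write $\pi(y)$ for the action currently assigned to the cell of $y$.

*Step 1: on $E_Y$, an exact partition is kept forever.* By the triangle inequality, (2) never joins two contexts with the same hidden state. So rule (b) cannot apply to the exact partition.

*Step 2: on $E_Y$, while the partition is not exact, some pair $(y,\pi(y))$ is scarce.* Suppose every cell lay within one hidden state. By (P2), distinct cells would lie in distinct hidden states, and the partition would be exact. Hence some cell contains $y,y'$ with $x(y)\ne x(y')$. Both receive the same action $a$.

If neither $(y,a)$ nor $(y',a)$ were scarce, both radii in (2) would be below $\gamma/4$. The left side of (2) would then exceed $\gamma/2$, and the right side would be less than $\gamma/2$. So $y$ and $y'$ would be joined, contrary to (P1).

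*Step 3: this cannot last long.* Cut time into windows of $\ell=\lfloor2H\rfloor+2$ steps. Let $t^*$ be the least multiple of $\ell$ with $t^*\ge16AYh(n+4h)$. Since $\ell\le h$, we have $t^*\le\tau_0$.

Call a window *wasted* if some pair $(y,\pi(y))$ is scarce at its start, and yet no epoch ends and no scarce pair is played in it. Until an epoch ends the learner follows $\pi$. By Fact 3, each window therefore has conditional probability at least $O_{\min}/2$ of not being wasted, given the past. This holds without conditioning on $E_Y$.

The number $Z$ of windows up to $t^*$ that are not wasted thus dominates a binomial variable of mean $t^*O_{\min}/(2\ell)\ge t^*/(2h)$. Since $\gamma\le2$, we have $n>8Y\log(32/\delta)$. Chernoff's bound gives

$$\mathbb P\Big(Z\le\frac{t^*}{4h}\Big)\le e^{-t^*/(16h)}\le e^{-n}\le\delta/4.\tag{5}$$

Now suppose that $E_Y$ holds and the partition at step $t^*$ is not exact. By Steps 1 and 2, every window counted by $Z$ contains a play of a scarce pair or the end of an epoch. There are at most $AYn$ such plays. At most $Y^2/2\le AYn$ epochs end by rule (b), since each needs a new edge. Fact 2 and the AM–GM inequality now give

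$$Z\le2AYn+2\sqrt{AYt^*}\le2AY(n+4h)+\frac{t^*}{8h}\le\frac{t^*}{4h}.$$

By (5) and Fact 1, the run settles before $t^*$ with probability at least $1-\delta/2$. ∎

### A.3 Per Epoch Regret

Write $L=\log(N/\delta)$ and $K=DX\sqrt{AL}$.

**Proof of Lemma 2.** We always have $Reg_N\le N$, so we may assume $N>400K^2$. Since $L\ge\log2$, this gives $N>277A$. Hence $\sqrt L>2.3$ and $\log(32AN^2/\delta)\le3L$.

*Optimism.* Assume $E_X$, and consider an epoch $k$ with the exact partition. Let $u$ be the vector in (3), and put $g=\max(\mathcal Bu-u)$. The operator $\mathcal B$ is monotone, commutes with adding constants, and satisfies $\mathcal B0\le1$. Induction along the iteration gives $g\le1$.

The true model lies in the confidence sets, so

$$g+u(x)\ge\bar r(x,a)+T(\cdot|x,a)\cdot u\qquad\text{for all }x,a.\tag{6}$$

Averaging (6) along a long trajectory of an optimal policy gives $g\ge\eta^*$. Since $g\le1$ and $\bar r\ge0$, (6) also makes $u(x_j)-j$ a supermartingale under any policy. Follow a fastest policy from $x$ to $x'$ and stop on arrival. Optional stopping gives $u(x)\ge u(x')-D$, so $\mathrm{sp}(u)\le D$.

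*One step.* For a step $t$ of this epoch, put $m_t=\max\{1,N_k(x_t,a_t)\}$ and $\beta_t=b_X(m_t)$. Since $m_t\le t_k$, we have $1/\sqrt{t_k}\le\beta_t/2$. The optimistic reward exceeds $\bar r(x_t,a_t)$ by at most $\beta_t$. The optimistic law $q$ is within $2\beta_t$ of $T(\cdot|x_t,a_t)$ in $\ell_1$, so it changes the mean of $u$ by at most $D\beta_t$. By (3),

$$\eta^*+u(x_t)\le(\mathcal Bu)(x_t)+\tfrac12\beta_t\le\bar r(x_t,a_t)+T(\cdot|x_t,a_t)\cdot u+\tfrac52D\beta_t.$$

With $\xi_t=\bar r(x_t,a_t)-r_t+T(\cdot|x_t,a_t)\cdot u-u(x_{t+1})$, this becomes

$$\eta^*-r_t\le\tfrac52D\beta_t+\big[u(x_{t+1})-u(x_t)\big]+\xi_t.\tag{7}$$

We sum the three terms over $t_0<t\le N$.

*Radii.* If step $t$ is the $j$-th play of $(x_t,a_t)$, then rule (a) gives $j\le2m_t$. Using $\sum_{j\le m}j^{-1/2}\le2\sqrt m$ and Cauchy–Schwarz, we get $\sum_tm_t^{-1/2}\le\sqrt{8AXN}$. Also $\beta_t\le\sqrt{6XL/m_t}$. The first term contributes at most $\frac52\sqrt{48}\,K\sqrt N<17.4K\sqrt N$.

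*Telescoping.* The second term contributes at most $D$ per epoch. After $t_0$ the partition never changes, so epochs end only by rule (a). By Fact 2 the total is at most $D(2\sqrt{AXN}+1)\le K\sqrt N$.

*Noise.* On every run, define $\xi_t$ as above when step $t$ belongs to an epoch with the exact partition and $\mathrm{sp}(u)\le D$. Set $\xi_t=0$ otherwise. Given the past and $a_t$, the variable $\xi_t$ has mean zero and lies in an interval of length $1+D\le2D$. By the Azuma–Hoeffding inequality,

$$\sum_{t\le N}\xi_t\le D\sqrt{2NL}<1.5K\sqrt N,$$

except with probability at most $e^{-L}\le\delta/4$.

The three contributions total less than $20K\sqrt N$, and the first $t_0$ steps cost at most $t_0$. Together with the failure of $E_X$, the exceptional probability is at most $\delta/2$. ∎

### A.4 Overall Regret

**Proof of Theorem 1.** By Lemmas 1 and 2, with probability at least $1-\delta$ the run settles by $\tau_0$ and

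$$Reg_N\le\min\{N,\ \tau_0+20K\sqrt N\}.\tag{8}$$

The rest is arithmetic. Write $N=\tau+m$. By (4) and $C_2\ge\kappa$, we have $\tau_0\le\tau/64$.

*First branch.* We show that $Reg_N\le\tau+34K\sqrt m$, using only (8) and $\tau_0\le\frac25\tau$.

- If $m\ge\tau$, then $20\sqrt N\le20\sqrt{2m}\le34\sqrt m$.
- If $\sqrt m\le34K$, then $N=\tau+m\le\tau+34K\sqrt m$.
- Otherwise $34K<\sqrt m<\sqrt\tau$, so $20K\sqrt N\le20K\sqrt m+20K\sqrt\tau\le20K\sqrt m+\frac35\tau$.

*Second branch.* Put $Q=D_YY\sqrt{A\tau L}$. By (1), $K\sqrt\tau\le Q$. Since $N\ge\tau\ge Y$, we have $L\ge\log(Y/\delta)$. Since $C_2\ge\kappa^2/Y$, we have $\tau\ge64\kappa^2A\log(Y/\delta)/O_{\min}^2$. Together with $D_Y\ge1/O_{\min}$ and (4), these give

$$Q\ge8\kappa\,\frac{AY\log(Y/\delta)}{O_{\min}^2}\ge\tau_0.$$

Thus (8) yields $Reg_N\le20K\sqrt m+21Q\le34K\sqrt m+34Q$. ∎

### A.5 Deterministic Environment

**Proof of Lemma 3.** Every merge is correct, so phase (i) ends precisely when the partition is exact.

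We first bound passage times under uniform actions. If some action leads from $x$ to $x'\ne x$, then

$$\tau'_{exp}\ge\mathbb E\theta(x\to x)\ge A^{-1}\,\mathbb E\theta(x'\to x).$$

Any state is reachable from any other by fewer than $X$ transitions. Apply the triangle inequality for mean passage times backwards along such a path. It shows that all mean passage times are at most $\bar H=XA\tau'_{exp}$.

For each hidden state $x$, fix a context–action pair $(z_x,a_x)$ that leads to it. Phase (i) has ended once every context $y$ has followed $(z_{x(y)},a_{x(y)})$. Imagine continuing the uniform actions forever. By Fact 3, for each $y$ this occurs in each window of $\ell\le4\bar H$ steps with conditional probability at least $\frac{O_{\min}}2\cdot\frac1A\cdot O_{\min}$. Take

$$J=\big\lceil2AO_{\min}^{-2}\log(2Y/\delta)\big\rceil\le6AO_{\min}^{-2}\log(Y/\delta).$$

After $J$ windows, a union bound over $y$ leaves failure probability at most $\delta/2$. Otherwise $t_0\le4\bar HJ$, as claimed. ∎

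**Proof of Theorem 2.** Since $X\le Y$ and $C_3\ge1$, the bound in Lemma 3 is at most $\frac38\tau'\le\frac25\tau'$. By Lemmas 2 and 3, inequality (8) holds with probability at least $1-\delta$ with that bound in place of $\tau_0$. The first branch of Section A.4, with $\tau'$ in place of $\tau$, completes the proof. ∎
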